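# A Short Proof of the Recursive Decomposition Theorem for Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem behind the recursive method of Xie and Geng (2008) for learning directed acyclic graphs. The theorem says that if $C$ $d$-separates $A$ from $B$, then a search for separators in $A\cup B\cup C$ can be replaced by searches in $A\cup C$ and $B\cup C$. The three sets need not cover the graph. We construct the local separator from one connected component of a subgraph. The construction treats both cases of the theorem at once, and it uses a single elementary lemma, which we prove from the definition of $d$-separation.

**Keywords:** Bayesian network, $d$-separation, decomposition, local skeleton, structural learning

## 1. Introduction

Constraint-based methods learn a directed acyclic graph (DAG) by looking, for each pair of variables, for a set that separates them. The number of candidate sets is exponential in the number of variables, so it is useful to know when the search can be confined to a small part of the graph.

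Xie et al. (2006) showed how to confine it by decomposing the full vertex set, and Javidian and Valtorta (2018) simplified their proof. Xie and Geng (2008) proved that an arbitrary subset of the vertices can be decomposed, which makes recursion possible. This case is harder because paths may run through vertices outside the subset, where no separator is allowed to block them. Their proof has five lemmas and two separate main arguments.

In this paper, we prove the result of Xie and Geng, with the same hypotheses and conclusions, by one lemma and one argument. Given a separator $S$ of $u$ and $v$, we restrict the DAG to $u$, $v$ and their ancestors, delete the edges that leave vertices of $C$, and take the connected component of $u$. This component cannot meet both $A$ and $B$, and the part of $S$ outside it can be replaced by vertices of $C$.

Section 2 fixes the notation. Section 3 states the theorems and the construction. Section 4 works through an example and compares the proof with earlier ones, and Section 5 concludes and credits the ideas used. The complete proofs are in Appendix A. They rely on no cited result.

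## 2. Notation and Definitions

Let $\vec G_V$ be a DAG on a finite vertex set $V$. For an edge $x\to y$, we call $x$ the *tail* of the edge and $y$ a *child* of $x$. For $X\subseteq V$, the set $An(X)$ consists of $X$ and all vertices that have a directed path to $X$.

A *path* is a sequence of distinct vertices in which consecutive vertices are joined by an edge of either direction. We write $l[x,y]$ for the part of a path $l$ between $x$ and $y$. An interior vertex of $l$ is a *collider* if both of its edges on $l$ point into it, and a *non-collider* otherwise. Thus the non-colliders are exactly the interior vertices that are tails of edges of $l$.

A set $Z$ *blocks* $l$ if $l$ has a non-collider in $Z$ or a collider outside $An(Z)$. For pairwise disjoint sets $X$, $Y$ and $Z$, we say that $Z$ *$d$-separates* $X$ and $Y$, written $X\perp\!\!\!\perp Y\mid Z$, if $Z$ blocks every path from $X$ to $Y$.

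For $K\subseteq V$, the *local skeleton* $\bar L_K=(K,E_K)$ is the undirected graph in which two distinct vertices are adjacent unless some subset of $K$ $d$-separates them in $\vec G_V$.

**Example 1.** Let $\vec G_V$ be the union of the three paths

$$u\leftarrow h\leftarrow a\leftarrow v,\qquad u\leftarrow c\leftarrow b\to v,\qquad u\to d\leftarrow v .$$

Put $A=\{a\}$, $B=\{b\}$ and $C=\{u,v,c,d\}$, so that $h$ belongs to none of these sets. Every path from $a$ to $b$ has $v$ or $c$ as a non-collider, and hence $A\perp\!\!\!\perp B\mid C$. The set $S=\{a,b\}$ $d$-separates $u$ and $v$, but neither $S\cap(A\cup C)$ nor $S\cap(B\cup C)$ does. A local separator therefore cannot be found just by discarding part of $S$.

## 3. Localizing a Separator

In this section, we state the results to be proved and then describe the separator that proves them.

### 3.1 Theoretical Results

The next three statements are Theorems 1–3 of Xie and Geng (2008). In each, $K=A\cup B\cup C$ may be a proper subset of $V$.

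**Theorem 1.** Let $A\perp\!\!\!\perp B\mid C$ in $\vec G_V$, and let $u\in A$ and $v\in A\cup C$ be distinct. Some subset of $K$ $d$-separates $u$ and $v$ if and only if some subset of $A\cup C$ does.

When both vertices lie in $C$, both sides may have to be searched.

**Theorem 2.** Let $A\perp\!\!\!\perp B\mid C$ in $\vec G_V$, and let $u,v\in C$ be distinct. Some subset of $K$ $d$-separates $u$ and $v$ if and only if some subset of $A\cup C$ or some subset of $B\cup C$ does.

Together they give the rule by which the recursive method merges skeletons.

**Theorem 3.** If $A\perp\!\!\!\perp B\mid C$ in $\vec G_V$, then

$$E_K=(E_{A\cup C}\cup E_{B\cup C})\setminus\{(u,v): u,v\in C,\ (u,v)\notin E_{A\cup C}\cap E_{B\cup C}\}.$$

### 3.2 Constructing the Local Separator

Suppose that $S\subseteq K$ $d$-separates $u$ and $v$. In the case of Theorem 2, name the two vertices so that $u$ is not an ancestor of $v$.

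1. Let $T=An(\{u,v\})$.
2. Let $H$ be the subgraph induced by $T$, with every edge whose tail is in $C$ deleted.
3. Let $R$ be the vertex set of the connected component of $u$ in $H$, ignoring directions.
4. Output
$$S'=\big[(C\cap T)\cup(S\cap R)\big]\setminus\{u,v\}.$$

Appendix A shows that $R$ meets at most one of $A$ and $B$, and that $S'$ $d$-separates $u$ and $v$. Each fact takes one application of the same lemma. Since $S'\subseteq S\cup C$, we also learn that localizing a separator never requires adding a vertex from outside $C$.

## 4. Illustration and Evaluation of the Proof

We first apply the construction to the example and then compare the argument with earlier proofs.

### 4.1 Illustration of the Construction

**Example 1. (Continued)** Here $u$ is not an ancestor of $v$, and $T=V\setminus\{d\}$. Deleting $v\to a$ and $c\to u$ leaves the two components $R=\{u,h,a\}$ and $\{v,b,c\}$. From $S=\{a,b\}$ we obtain $S'=\{a,c\}\subseteq A\cup C$, which blocks the three paths at $a$, $c$ and $d$ respectively.

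The example also explains two choices in the construction. Without the restriction to $T$, the output would contain $d$ and would not block the third path. With the component of $v$ in place of that of $u$, the output would be $\{b,c\}$ and would not block the first path.

### 4.2 Comparison with Earlier Proofs

The proof of Xie and Geng (2008) uses five lemmas:

1. the moral graph criterion for $d$-separation, which is quoted;
2. a reduction to the separator made of all available ancestors;
3. the weak union property;
4. the blocking of paths that leave the ancestral set;
5. the equivalence of separation for paths and for sequences with repeated vertices.

Theorems 1 and 2 are then proved separately. For Theorem 2, which is the longest part, two candidate separators are assumed to fail. Pieces of two unblocked paths are joined into a sequence, and its colliders, its non-colliders and its joining vertex are examined in turn.

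In the present proof, the component $R$ selects the correct side in advance. There is only one candidate separator and one unblocked path to consider, and the joining of two paths is replaced by ordinary connectivity in $H$. The fourth lemma above reduces to a short observation. The other four give way to Lemma 1 below, which amounts to one direction of the moral graph criterion and is proved in a few lines.

The simplification by Javidian and Valtorta (2018) concerns separation trees that cover all of $V$. It imports four lemmas from Xie et al. (2006), one of which places each vertex together with all its parents in a single part of the decomposition. That property can fail when $K\ne V$, as the parent $h$ of $u$ in Example 1 shows. Their argument therefore does not give Theorems 1–3.

## 5. Conclusion

We have derived the decomposition theorems of Xie and Geng directly from the definition of $d$-separation, using one formula for the local separator.

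Several ingredients come from earlier work. Working inside $An(\{u,v\})$ and choosing $u$ not to be an ancestor of $v$ are both steps of the original proof. The use of ancestral sets to find separators appears already in Acid and de Campos (1996) and Tian et al. (1998), and the latter also trim a separator by reachability from an endpoint in a moral graph. Deleting the edges that leave the conditioning vertices is the device in the $d$-separation test of Darwiche (2009, Theorem 4.1). Lemma 1 is known; see, for example, Cohen and Parmentier (2019, Lemma 1). The fact that $R$ meets only one side is akin to weak transitivity (Pearl, 1988). The contribution here is the separator $S'$ and the single argument it gives for both theorems.

Li et al. (2026) recently gave the three theorems for maximal ancestral graphs with directed and bidirected edges. We have not examined their proofs, but their statements also follow from Appendix A by a standard substitution (Richardson and Spirtes, 2002). Replace each edge $x\leftrightarrow y$ by $x\leftarrow h_{xy}\to y$, where $h_{xy}$ is a new vertex. The result is a DAG. Paths between original vertices correspond one to one and keep their colliders, and ancestry among original vertices is unchanged. Thus $m$-separation becomes $d$-separation, and Theorems 1–3 apply because $K$ need not contain the new vertices.

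## Appendix A.

We begin with the only lemma that is needed.

**Lemma 1.** If $X\perp\!\!\!\perp Y\mid Z$, then every path from $X$ to $Y$ contained in $An(X\cup Y\cup Z)$ has a non-collider in $Z$.

**Proof.** Suppose not, and take a counterexample $l$ with the fewest colliders. Since $Z$ blocks $l$, some collider $w$ of $l$ is outside $An(Z)$, and so $w\in An(X\cup Y)$. By symmetry, assume that there is a directed path $q$, possibly a single vertex, from $w$ to some $x\in X$. No vertex of $q$ is in $Z$.

Let $y$ be the end of $l$ in $Y$, and let $w'$ be the last vertex of $l[w,y]$ that lies on $q$. Follow $q$ backwards from $x$ to $w'$, and then follow $l$ from $w'$ to $y$. By the choice of $w'$ this is a path from $X$ to $Y$, and it lies in $An(X\cup Y\cup Z)$. Its vertices on $q$ are neither colliders of it nor members of $Z$, and its other vertices have the same edges as they have on $l$. It is therefore a counterexample whose colliders are all colliders of $l$ other than $w$. This contradicts the choice of $l$. □

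**Proof of Theorems 1 and 2:** The "if" parts are immediate. For the converse, let $S\subseteq K$ $d$-separate $u$ and $v$, and put $T=An(\{u,v\})$. In Theorem 1 we have $u\notin C$. In Theorem 2, acyclicity lets us assume that $u$ is not an ancestor of $v$, and then no child of $u$ is in $An(\{u\})$ or $An(\{v\})$. So in both cases

$$u\notin C\quad\text{or}\quad u\text{ has no child in }T. \tag{A.1}$$

Let $H$ be the subgraph induced by $T$ without the edges whose tails are in $C$. Let $R$ be the component of $u$ in $H$, and set $S'=[(C\cap T)\cup(S\cap R)]\setminus\{u,v\}$.

*The set $S'$ lies on one side.* A path in $H$ has no non-collider in $C$ and is contained in $T\subseteq An(A\cup B\cup C)$. By Lemma 1 it cannot join $A$ to $B$. Hence $R$ misses $B$ or misses $A$, and accordingly $S'\subseteq A\cup C$ or $S'\subseteq B\cup C$. If $u\in A$, the first alternative holds because $u\in R$.

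*The set $S'$ $d$-separates $u$ and $v$.* Suppose that a path $l$ from $u$ to $v$ is not blocked by $S'$. Its colliders are in $An(S')\subseteq T$. From any vertex of $l$ we can follow arrows along $l$ until we reach a collider or an end, so all of $l$ lies in $T$. Consequently no non-collider of $l$ is in $C$, since it would belong to $S'$.

By Lemma 1 applied to $u\perp\!\!\!\perp v\mid S$, the path $l$ has a non-collider $s\in S$. The tail of any edge of $l[u,s]$ is either a non-collider of $l$ or $u$ itself. In either case it is outside $C$, by the previous paragraph or by (A.1). Thus $l[u,s]$ is a path in $H$, which gives $s\in R$ and so $s\in S'$. Then $S'$ blocks $l$, a contradiction. □

**Proof of Theorem 3:** A pair with one vertex in $A$ and the other in $B$ is $d$-separated by $C$, so it belongs to neither side of the equation. A pair in $A\cup C$ with a vertex in $A$ is not in $E_{B\cup C}$, and by Theorem 1 it is in $E_K$ exactly when it is in $E_{A\cup C}$. The same holds with $A$ and $B$ exchanged. By Theorem 2, a pair in $C$ is in $E_K$ exactly when it is in both $E_{A\cup C}$ and $E_{B\cup C}$. □
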